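\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Eb}{\mathsf{E}_{\mathrm{bin}}}

\begin{document}

\title{A Short Proof of the Corrected Common Key Lower Bound for State-Dependent Multiple Access Channels with Conferencing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit common key agreement over a finite-alphabet state-dependent multiple access channel with an eavesdropper. The two transmitters know the state non-causally and are joined by a rate-limited conferencing link. The main theorem of Bahrami, Bereyhi, Mirmohseni and Aref is a lower bound on the common key capacity of this model. Two of its constraints are printed in the direction opposite to the one its proof requires, and we show that the printed statement is false. For randomized encoders, we give a short, self-contained proof of the statement with these two constraints reversed, including the cases of equality. The coding argument rests on one application of Jensen's inequality to random binning and one identity for relative entropy. It uses no typical sequences and no covering, packing or soft-covering lemma. It also gives strong secrecy, under weaker constraints than those of the corrected statement.
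\end{abstract}

\section{Introduction}
Shannon's analysis of perfect secrecy \cite{shannon} made the supply of secret keys a basic problem of information theory. Maurer \cite{maurer} and Ahlswede and Csisz\'ar \cite{ac} showed how keys can be distilled from correlated observations. When a channel has a state that is known non-causally to the transmitter, as in the model of Gel'fand and Pinsker \cite{gp}, the state is one such observation. In \cite{kdw}, Khisti \emph{et al.} obtained a key rate for this setting with one auxiliary random variable. In \cite{bbma}, Bahrami \emph{et al.} considered two transmitters that confer in the sense of Willems \cite{willems}, and stated a lower bound with two auxiliary random variables. Their argument combines a superposition codebook, covering and packing lemmas, and equivocation estimates that are asserted by analogy with a textbook lemma. For a single transmitter, Bunin \emph{et al.} \cite{bunin} later proved a more general two-layer bound, which also allows a semantically secure message. They use a superposition codebook, a likelihood encoder, a typicality decoder and two strong soft-covering lemmas. Han and Sasaki \cite{hs} gave an elementary proof of the underlying soft-covering lemma.

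Another line of work builds channel codes out of bins. It includes the constructions of Renes and Renner \cite{rr} and Muramatsu \cite{mura}, and the output statistics of random binning (OSRB) of Yassaee \emph{et al.} \cite{osrb}. In an OSRB proof, one bins an i.i.d.\ source, invokes an independence theorem and a Slepian--Wolf theorem, passes to a channel code through a chain of approximations, and fixes a bin. Decoders that sample at random are analyzed in \cite{oneshot,mm}. Jensen's inequality is applied to the entropy of a hash value by Hayashi \cite{hayashi}, and to soft covering by Hou and Kramer \cite{hk}.

\subsection*{Main Contributions and Organization}
Our subject is the common key lower bound \cite[Theorem~1]{bbma}. As printed it is false, and we give a counterexample. For randomized encoders, we prove in full the statement to which the rate conditions derived in \cite{bbma} lead.

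The plan of binning a source and fixing a bin is that of \cite{osrb}, and the key rate in our Theorem~\ref{th:main} is the single-transmitter rate of \cite{bunin}. What we add is a shorter route, made of two steps.
\begin{itemize}
\item One two-layer form of Hayashi's estimate, read in two directions, serves all four parties. It replaces the separate covering, conferencing, decoding and equivocation arguments.
\item The three legitimate terminals follow the same rule: each samples from its posterior distribution inside one bin. The relative entropy between the ideal and the actual behavior of the protocol then \emph{equals} a sum of three terms controlled by that estimate. No list of error events is needed.
\end{itemize}
A short separate argument covers the case in which the constraints leave no slack. Besides basic properties of entropy, we use only the inequalities of Jensen, Pinsker and Fano. We do not treat the upper bounds or the private keys of \cite{bbma}.

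Section~II fixes the model and Section~III states the results. Section~IV contains two counterexamples, and Section~V contains the proofs.

\section{Problem Definition}
All alphabets are finite, logarithms are to base $2$, and $[x]^+=\max\{x,0\}$. Boldface letters denote blocks of length $n$. We abbreviate
\[
W=(U,V),\qquad B=(Y,T).
\]

The model is the first round of \cite{bbma}, in which the public channel is not used. The pairs $(S_i,T_i)$ are i.i.d.\ with law $p(s)p(t|s)$, and the channel $p(y,z|x_1,x_2,s)$ is memoryless. Both encoders observe $\bv S$. Encoder~1 sends at most $nR_C$ bits to Encoder~2 over a noiseless link that the eavesdropper does not see. Encoder~$j$ produces a key $K_{0j}\in\mathcal K$ and an input $\bv X_j$. The receiver computes $\hat K_0$ from $\bv B$, and the eavesdropper observes $\bv Z$. We write $K_0=K_{01}$.

Each terminal may use private randomness, and an input may depend on everything its encoder knows. This agrees with the proof in \cite{bbma}, where a codeword is selected at random and the inputs depend on that codeword. Section~II of \cite{bbma} describes the inputs more narrowly, as deterministic functions of the key and the state. Section~\ref{ex:det} shows that the corrected bound fails under that description.

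\begin{definition}\label{def}
A rate $R_0$ is achievable if, for each $\epsilon>0$ and all large $n$, some protocol satisfies
\begin{align*}
&\Pr\{K_{01}=K_{02}=\hat K_0\}>1-\epsilon, && I(K_0;\bv Z)<n\epsilon,\\
&\log|\mathcal K|<H(K_0)+n\epsilon, && H(K_0)>n(R_0-\epsilon).
\end{align*}
\end{definition}

\section{Main Results}
Fix a distribution of the form
\begin{equation}\label{eq:law}
p(s)\,p(t|s)\,p(u,v|s)\,p(x_1|u,v,s)\,p(x_2|u,v,s)\,p(y,z|x_1,x_2,s).
\end{equation}
Theorem~1 of \cite{bbma} asserts the achievability of
\begin{equation}\label{eq:rate}
R_0\le[I(V;Y,T|U)-I(V;Z|U)]^+
\end{equation}
when $R_C\ge H(U,V|S)$ and
\begin{equation}\label{eq:printed}
I(U;Y|T)\le I(U;S),\qquad I(V;Y,T|U)\le I(V;S|U).
\end{equation}
Section~\ref{ex:false} refutes this assertion. The proof in \cite{bbma} needs codebook rates above $I(U;S)$ and $I(V;S|U)$ for covering, and below $I(U;Y|T)$ and $I(V;Y,T|U)$ for decoding; see its equations (35), (36), (39) and (40). The constraints it leads to are therefore
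\begin{equation}\label{eq:corrected}
I(U;S)\le I(U;Y|T),\qquad I(V;S|U)\le I(V;Y,T|U).
\end{equation}
We prove a theorem that contains this corrected statement. Define
\begin{align*}
\Delta&=I(U,V;Y,T)-I(U,V;S),\\
R^*&=I(V;Y,T|U)-I(V;Z|U)-[I(U;S)-I(U;Y,T)]^+ .
\end{align*}

\begin{theorem}[Common Key Lower Bound]\label{th:main}
In the model of Section~II, suppose that a distribution \eqref{eq:law} satisfies one of the following:
\begin{enumerate}
\item[(i)] $0<\Delta\le R_C$;
\item[(ii)] $\Delta=0$ and $R_C\ge H(U,V|S)$.
\end{enumerate}
Then every $R_0\le[R^*]^+$ is achievable. Moreover, for each $0<R<R^*$ there are protocols with keys of $\lfloor nR\rfloor$ bits for which the probability of disagreement and
\[
\log|\mathcal K|-H(K_0|\bv Z)=\big(\log|\mathcal K|-H(K_0)\big)+I(K_0;\bv Z)
\]
both decay exponentially in $n$.
\end{theorem}

\begin{IEEEproof}[Outline of the Proof]
An i.i.d.\ block $\bv W$ receives three random labels: a bin index $F$, a conference message $M$ and a key $K$. The index $F$ is short enough to be almost independent of $\bv S$, and long enough to determine $\bv W$ together with $\bv B$. We fix a value of $F$, and each terminal samples $\bv W$ given this value and its own observation. Section~\ref{pf:main} treats (i), and Section~\ref{pf:eq} treats (ii).
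\end{IEEEproof}

\begin{corollary}[Corrected Form of {\cite[Theorem~1]{bbma}}]\label{cor}
In the model of Section~II, let a distribution \eqref{eq:law} satisfy \eqref{eq:corrected} and $R_C\ge H(U,V|S)$. Then the rates \eqref{eq:rate} are achievable. The same holds if \eqref{eq:corrected} is replaced by the printed constraints \eqref{eq:printed} together with $\Delta\ge0$.
\end{corollary}

\begin{IEEEproof}
Under \eqref{eq:corrected} we have $I(U;S)\le I(U;B)$, and adding the second constraint gives $\Delta\ge0$. Under \eqref{eq:printed} and $\Delta\ge0$,
\[
I(U;B)-I(U;S)=\Delta+I(V;S|U)-I(V;B|U)\ge0 .
\]
In both cases the last term of $R^*$ vanishes, and $0\le\Delta=H(W|S)-H(W|B)\le R_C$. Hence Theorem~\ref{th:main} applies.
\end{IEEEproof}

\section{Examples}
In both examples, one output erases each symbol independently with probability $1/2$. The set $A$ of unerased positions then has the same law as its complement $A^c$.

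\subsection{The Printed Constraints Are Not Sufficient}\label{ex:false}
Let $S$ be a fair bit, let $T$ and $Z$ be constant, and let $Y$ be the erased version of $S$, whatever the inputs are. Take $U$ constant and $V=S$. Then \eqref{eq:printed} holds, $H(U,V|S)=0$, and \eqref{eq:rate} promises the rate $1/2$.

Consider any protocol, with any $R_C$. The state bits are independent, so every fixed set $a$ of positions satisfies
\[
I(K_0;S_a)+I(K_0;S_{a^c})\le I(K_0;\bv S)\le H(K_0).
\]
The set $A$ is independent of $(K_0,\bv S)$, so averaging over $a=A$ gives $I(K_0;\bv Y)\le H(K_0)/2$. By Fano's inequality and Definition~\ref{def},
\[
H(K_0)\le2H(K_0|\bv Y)\le2+2\epsilon\big(H(K_0)+n\epsilon\big).
\]
Thus no positive rate is achievable. This is an instance of the obstruction found by G\'acs and K\"orner \cite{gk}.

\subsection{The Inputs Cannot Be Functions of the Key and the State Alone}\label{ex:det}
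Let $S$ and $T$ be constant, let $Y=X_1$ be binary, and let $Z$ be the erased version of $X_1$. Take $U$ constant, $V=X_1$ a fair bit, and $R_C=1$. Then \eqref{eq:corrected} holds, and Corollary~\ref{cor} gives the rate $1/2$. If $\bv X_1$ had to be a function of $K_0$, subadditivity of entropy would give
\[
I(K_0;\bv Z)=H(X_{1,A}|A)\ge\tfrac12H(\bv X_1)\ge\tfrac12I(K_0;\bv Y).
\]
Secrecy and Fano's inequality would then exclude every positive rate.

\section{Proofs}
We call a nonnegative quantity \emph{negligible} if it is $O(2^{-cn})$ for some $c>0$. It suffices to prove the last assertion of Theorem~\ref{th:main}, because Definition~\ref{def} allows a rate loss $\epsilon$ and a constant key achieves rate $0$.

\subsection{A Binning Lemma}
Let $(U,V,E)$ be any triple of random variables, and let $(\bv W,\bv E)$ consist of $n$ i.i.d.\ copies of $(W,E)$. A \emph{random binning of rates $(r_1,r_2)$} gives each $\bv u$ a label of $\ell_1$ bits and each pair $\bv w=(\bv u,\bv v)$ a label of $\ell_2$ bits, all bits being fair and independent. Here $\ell_j=nr_j+O(1)$, and $\ell_1=0$ if $r_1=0$. Let $F=(F_1,F_2)$ be the labels of $\bv U$ and $\bv W$. Entropies are computed for a fixed binning, and $\Eb$ averages over the binning.

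\begin{lemma}\label{lem}
(a) Suppose that $r_1+r_2<H(W|E)$, and that $r_1<H(U|E)$ or $r_1=0$. Then $\ell_1+\ell_2-\Eb H(F|\bv E)$ is negligible.

(b) Suppose that $r_1+r_2>H(W|E)$ and $r_2>H(V|U,E)$. Then $\Eb H(\bv W|F,\bv E)$ is negligible.
\end{lemma}

\begin{IEEEproof}
Fix $(\bv w,\bv e)$. A sequence $\bv w'\ne\bv w$ falls in the bin of $\bv w$ with probability $2^{-\ell_2}$ if $\bv u'=\bv u$, and with probability $2^{-\ell_1-\ell_2}$ otherwise. So the conditional probability of this bin given $\bv e$ has mean at most $\alpha+\beta+\gamma$, where
\[
\alpha=p(\bv w|\bv e),\qquad \beta=2^{-\ell_2}p(\bv u|\bv e),\qquad \gamma=2^{-\ell_1-\ell_2}.
\]
If $\ell_1=0$, the two collision probabilities coincide and we take $\beta=0$ instead. By Jensen's inequality,
\[
\Eb H(F|\bv E)\ge-\Ex\log(\alpha+\beta+\gamma),
\]
where $\Ex$ averages over $(\bv W,\bv E)$. Subtract this from $\ell_1+\ell_2=-\log\gamma$, and also from $H(\bv W|\bv E)=-\Ex\log\alpha$. Since $F$ is a function of $\bv W$, we obtain
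\begin{align}
\ell_1+\ell_2-\Eb H(F|\bv E)&\le\Ex\log(1+\alpha/\gamma+\beta/\gamma),\label{eq:a}\\
\Eb H(\bv W|F,\bv E)&\le\Ex\log(1+\gamma/\alpha+\beta/\alpha).\label{eq:b}
\end{align}
Up to a bounded factor, each nonzero ratio here is a product of $n$ i.i.d.\ copies of a positive, finite-valued variable $\xi$. In order of appearance, the values of $\Ex\log\xi$ are
\[
r_1+r_2-H(W|E),\quad r_1-H(U|E),\quad H(W|E)-r_1-r_2,\quad H(V|U,E)-r_2 .
\]
The hypotheses make the relevant values negative. Hence $\Ex\xi^\rho<1$ for all small $\rho\in(0,1]$, and the $\rho$th moments of the corresponding ratios are negligible. The inequality $\rho\ln(1+x+y)\le(1+x+y)^\rho-1\le x^\rho+y^\rho$, applied to \eqref{eq:a} and \eqref{eq:b}, completes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{th:main} under Condition (i)}\label{pf:main}
Put $h=\min\{H(U|S),H(U|B)\}$. In terms of entropies,
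\[
\Delta=H(W|S)-H(W|B),\qquad R^*=H(V|U,Z)-H(W|B)+h .
\]
Given $0<R<R^*$, choose $0<\delta<\min\{\Delta,(R^*-R)/2\}$ and set
\[
r_1=[h-\delta]^+,\qquad r_2=H(W|B)+\delta-r_1 .
\]

\emph{Codebook Generation}: Let all variables be i.i.d.\ according to \eqref{eq:law}, and let $F$ come from a random binning of rates $(r_1,r_2)$. Independently, give each $\bv w$ two more random labels: $m(\bv w)$ of $\lfloor nR_C\rfloor$ bits and $k(\bv w)$ of $\ell=\lfloor nR\rfloor$ bits. Write $M=m(\bv W)$ and $K=k(\bv W)$. Lemma~\ref{lem}, applied once for each party, shows that the following four quantities have negligible means.
\begin{enumerate}
\item \emph{Encoder 1}: $I(F;\bv S)$, which is at most $\ell_1+\ell_2-H(F|\bv S)$. Use (a) with $E=S$. We have $r_1+r_2=H(W|B)+\delta<H(W|S)$, and $r_1<H(U|S)$ unless $r_1=0$.
\item \emph{Encoder 2}: $H(\bv W|F,M,\bv S)$. Use (b) with $E=S$ for the label $(F,M)$, of rates $(r_1,r_2+R_C)$. We have $r_1+r_2+R_C>H(W|S)$ because $R_C\ge\Delta$. Subtracting $r_1\le H(U|S)$ gives $r_2+R_C>H(V|U,S)$.
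\item \emph{Receiver}: $H(\bv W|F,\bv B)$. Use (b) with $E=B$. We have $r_1+r_2>H(W|B)$, and subtracting $r_1\le H(U|B)$ gives $r_2>H(V|U,B)$.
\item \emph{Eavesdropper}: $\ell-H(K|F,\bv Z)$. Since $F_1$ is a function of $\bv U$, this is at most $\ell_2+\ell-H(F_2,K|\bv U,\bv Z)$. Use (a) with $E=(U,Z)$ for the label $(F_2,K)$, of rates $(0,r_2+R)$. We have $r_2+R\le H(W|B)-h+2\delta+R<H(V|U,Z)=H(W|E)$.
\end{enumerate}
For a value $f$ of $F$, let $q$ be the i.i.d.\ law conditioned on $F=f$. The sum of the four quantities is the average over $f$ of
\begin{equation}\label{eq:eta}
\eta=D(q_{\bv S}\|p_{\bv S})+H_q(\bv W|M,\bv S)+H_q(\bv W|\bv B)+\big(\ell-H_q(K|\bv Z)\big).
\end{equation}
Fix the labels and a value $f$ for which $\eta$ is negligible. They are known to everyone. Note that all four terms of \eqref{eq:eta} are nonnegative.

\emph{Encoding and Decoding}: Encoder~1 draws $\bv W_1$ from $q(\bv w|\bv s)$ and sends $m=m(\bv W_1)$ over the link. Encoder~2 draws $\bv W_2$ from $q(\bv w|m,\bv s)$. Encoder~$j$ generates its input from $(\bv W_j,\bv S)$ through the memoryless channel $p(x_j|w,s)$. The receiver draws $\bv W_3$ from $q(\bv w|\bv b)$. Conditional laws given null events are chosen arbitrarily. The three keys are $k(\bv W_1)$, $k(\bv W_2)$ and $k(\bv W_3)$.

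\emph{Reliability and Secrecy Analysis}: Let $P$ be the law of $(\bv S,\bv W_1,\bv W_2,\bv W_3,\bv B,\bv Z)$ in this protocol. Let $Q$ be the ideal law, under which $(\bv S,\bv W,\bv B,\bv Z)\sim q$ and all three $\bv W_j$ equal $\bv W$. Conditioning on $F$, a function of $\bv W$, does not change $p(\bv b,\bv z|\bv w,\bv s)$. So at a point of the support of $Q$,
\begin{align*}
Q&=q(\bv s)\,q(\bv w|\bv s)\,p(\bv b,\bv z|\bv w,\bv s),\\
P&=p(\bv s)\,q(\bv w|\bv s)\,q(\bv w|m(\bv w),\bv s)\,p(\bv b,\bv z|\bv w,\bv s)\,q(\bv w|\bv b).
\end{align*}
Taking the mean of $\log(Q/P)$ under $Q$ gives
\begin{equation}\label{eq:id}
D(Q\|P)=D(q_{\bv S}\|p_{\bv S})+H_q(\bv W|M,\bv S)+H_q(\bv W|\bv B)\le\eta .
\end{equation}
By Pinsker's inequality, $P$ and $Q$ are within $\sqrt\eta$ in total variation. The keys agree under $Q$, so under $P$ they disagree with probability at most $\sqrt\eta$.

For secrecy, recall that two laws on $N$ points at total variation distance $\tau$ have entropies within $H_b(\tau)+\tau\log N$, where $H_b$ is the binary entropy. This is Fano's inequality for a maximal coupling. Apply it to $(K_0,\bv Z)$ and to $\bv Z$, for which $\log N=O(n)$. It shows that $|H_P(K_0|\bv Z)-H_q(K|\bv Z)|$ is negligible. By the last term of \eqref{eq:eta}, so is $\ell-H_P(K_0|\bv Z)$. \hfill$\blacksquare$

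\subsection{Proof of Theorem \ref{th:main} under Condition (ii)}\label{pf:eq}
Let $\Delta=0$, $R_C\ge H(W|S)$ and $0<R<R^*$. Either a small perturbation makes $\Delta$ positive, or the key can be read directly from the state.

\emph{Case 1: $I(W;B|S)>0$.} Then $R_C\ge H(W|S)>0$. Also, some state $s_0$ of positive probability and some input pairs $x,x'$ give different laws of $B$. Consider a second distribution \eqref{eq:law} in which $U$ is constant and $V$ is a fair bit independent of $S$. Its inputs are $x'$ when $(V,S)=(1,s_0)$, and $x$ otherwise. Its value of $\Delta$ is $\Delta'=I(V;B)>0$.

Let $J$ be independent of $S$, with $\Pr\{J=1\}=\lambda$. Use the second distribution when $J=1$ and the original one when $J=0$, and append $J$ to $U$. This mixture has the form \eqref{eq:law}, and its value of $\Delta$ is $I(J;B)+\lambda\Delta'>0$. By continuity, this value tends to $0$ and the rate of the mixture tends to $R^*$ as $\lambda\to0$. For small $\lambda$, the mixture therefore satisfies (i) and has rate above $R$.

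\emph{Case 2: $I(W;B|S)=0$.} Then $I(W;S|B)=I(W;B|S)-\Delta=0$ as well. So the posterior laws of $W$ given $S$ and given $B$ coincide almost surely, since both equal the posterior given $(S,B)$. Call this common posterior $C$. It is a finite-valued function of $S$, it is almost surely a function of $B$, and $W\to C\to B$ is a Markov chain. (This is the familiar common part of a double Markov chain.) Hence
\[
R^*\le I(V;C|U)-I(V;Z|U)\le I(V;C|U,Z)\le H(C|Z).
\]

Choose $\delta\in(0,1)$ with $R/(1-\delta)<H(C|Z)$. Work on the first $\lfloor(1-\delta)n\rfloor$ symbols and send fixed inputs on the others, whose outputs are then independent of the working block. Run the encoders of Section~\ref{pf:main} with no $F$, so that $q=p$. As the key, take a random $\ell$-bit label $K$ of $\bv C$, which each terminal computes directly. There is no $\bv W_3$, and \eqref{eq:id} becomes $D(Q\|P)=H(\bv W|M,\bv S)$.

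This entropy is zero if $H(W|S)=0$. Otherwise $R_C/(1-\delta)>H(W|S)$, and its mean is negligible by Lemma~\ref{lem}(b) with $r_1=0$. The mean of $\ell-H(K|\bv Z)$ is negligible by Lemma~\ref{lem}(a) with $r_1=0$, applied to $C$ in place of $W$ and with $E=Z$. Fix labels that make both quantities negligible. The keys agree under $Q$, and the argument after \eqref{eq:id} applies unchanged. \hfill$\blacksquare$

\section{Conclusion}
The common key lower bound of \cite{bbma} is false as printed. For randomized encoders it holds, with strong secrecy, once its two mutual information constraints are reversed. One binning estimate and the identity \eqref{eq:id} carry the coding argument. They also show that, when $\Delta>0$, the conferencing rate $\Delta$ suffices in place of $H(U,V|S)$.

\end{document}
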